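# What a Pareto frontier discloses in multiparty negotiations: Optimal reconstruction rates and secret weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted sum method represents the Pareto frontier of a negotiation by one agreement for each weight vector of a grid. We ask what this output, however securely computed, tells a negotiator about the others. For $n$ parties with strongly convex Lipschitz value functions, any single negotiator can reconstruct every other party's values on the frontier up to additive constants. If the grid has mesh $1/N$ and the agreements have accuracy $\delta$, the optimal worst-case error is of order $N^{-1/2}+\sqrt\delta\log(1/\delta)$ for coalitions of $1$ to $n-2$ negotiators, and of order $N^{-1}\log N+\sqrt\delta$ for coalitions of $n-1$. The lower bounds are proved for at least $n+3$ issues. For a smooth nondegenerate problem with large $N$ and small $N\delta$, secretly shuffling the grid hides only the parties' names. Secret uniformly random weights do make a difference. The law of the exact agreements then determines the last party's values for a coalition of $n-1$, while for each smaller coalition size there are problems where it does not. When $n\ge3$, identification by a single negotiator fails at every smooth nondegenerate problem.

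*Keywords:* Multiparty negotiations; Privacy; Pareto frontier; Optimal recovery; Collusion

## 1. Introduction

Negotiators who want an efficient agreement are often unwilling to reveal their value functions. This has led to decentralized methods in which a mediator helps the parties find Pareto optimal solutions without collecting those functions. Heiskanen (1999) decomposed the weighted sum problem among the parties, and Sehgal and Pal (2005) developed a privacy preserving version. Lou and Wang (2016) combined weighted averaging with subgradient steps and ran through a grid of weight vectors to represent the whole frontier. In their method, a random disturbance is meant to protect the negotiators from the mediator. The mediator's private knowledge of the weights is meant to protect them from one another.

Privacy analyses of distributed optimization usually examine the messages exchanged (see also Lou, Yu, Wang, & Yi, 2018). Secure multiparty computation can hide those messages, but the output must still be delivered (Goldreich, 2004). Here the output is a long list of agreements, and each negotiator can evaluate her own value function at every one of them.

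In this paper, we ask how much this list reveals about the other parties, and whether concealing the weights prevents the disclosure. We assume only that the value functions are strongly convex and Lipschitz. One negotiator's values turn out to determine everyone's, up to additive constants. Our main result, Theorem 3.1, gives the optimal reconstruction error for every coalition size, jointly in the mesh of the grid and the accuracy of the agreements. Explicit estimators attain it, and it is sharp up to constants depending on $n$ when there are at least $n+3$ issues. In particular, $n-2$ colluding negotiators achieve no better worst-case order than one acting alone.

We then examine two ways to conceal the weights. Shuffling a fine, accurately solved grid fails for smooth nondegenerate problems, because its lattice structure can be recovered from the agreements (Theorem 4.1). Independent secret uniform weights raise the coalition size needed to identify the others' values in all problems from $1$ to exactly $n-1$ (Theorem 4.2).

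The exact identity behind the reconstruction follows from the envelope theorem (Milgrom & Segal, 2002) and has known counterparts. For two outcomes, one component of a proper scoring rule determines the other up to a constant (Savage, 1971). In additive random utility models, one choice probability determines the whole choice system (see Fosgerau & Ranjan, 2017). These results use exact data on a continuum with known arguments. Hall and Yatchew (2007) obtain statistical rates when a function and some of its derivatives are observed. We have only one partial derivative, with deterministic errors, and no function values. Inverse multiobjective optimization fits objectives from a prescribed family to efficient decisions (Dong & Zeng, 2018; Gebken & Peitz, 2021), whereas we prescribe no family. The positive half of Theorem 4.2 uses optimal transport to identify a latent variable, as in Chernozhukov, Galichon, Henry, and Pass (2021). To our knowledge, the sharp rates, the recovery of a shuffled grid and the collusion threshold are new.

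Section 2 sets up the problem. Section 3 treats a public grid and Section 4 treats secret weights. Sections 5 and 6 contain examples and conclusions. The longer proofs are in the appendices.

## 2. Preliminaries and problem formulation

### 2.1. Preliminaries on weighted sums

There are $n\ge2$ negotiators and $m$ issues. All proposals lie in a publicly known compact convex set $X_0\subset\mathbb R^m$. Negotiator $i$ has a closed convex constraint set $X_i\subseteq X_0$ and wishes to minimize a value function $f_i$. The feasible set $X=\bigcap_{i=1}^nX_i$ is nonempty.

Each $f_i$ is strongly convex with parameter $\sigma>0$ and $L$-Lipschitz on $X_0$. Replacing $f_i(x)$ by $(\sigma/L^2)f_i(Lx/\sigma)$ multiplies distances by $\sigma/L$ and values by $\sigma/L^2$, and gives $\sigma=L=1$. We use this normalization throughout.

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\ell_1$ norm, and $\Delta_n$ for the unit simplex with vertices $e_1,\dots,e_n$. For $\omega\in\mathbb R^n_+\setminus\{0\}$, let

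$$
\hat x(\omega)=\arg\min_X\sum_i\omega_if_i,\qquad u_i(\omega)=f_i(\hat x(\omega)),\qquad V(\omega)=\langle\omega,u(\omega)\rangle .
$$

The maps $\hat x$ and $u=(u_1,\dots,u_n)$ are homogeneous of degree zero. The Pareto frontier is $\mathcal X_E=\hat x(\Delta_n)$ (Lou & Wang, 2016, Lemma 2.1). The first two parts of the following lemma are standard. All three are proved in Appendix A.

**Lemma 2.1.** *Let $\omega,\omega'\in\mathbb R^n_+\setminus\{0\}$.*

*(i) For each $i$,*
$$
|u_i(\omega')-u_i(\omega)|\le|\hat x(\omega')-\hat x(\omega)|\le\frac{2\|\omega'-\omega\|}{\|\omega\|+\|\omega'\|}.
$$

*(ii) $V(\omega')-V(\omega)=\int_0^1\langle u(\omega+t(\omega'-\omega)),\omega'-\omega\rangle\,dt$. Thus $u=\nabla V$.*

*(iii) Suppose $\omega,\omega'\in\Delta_n$ and $d=\|\omega'-\omega\|$. Then $0\le\langle\omega,u(\omega')-u(\omega)\rangle\le d^2$. Moreover, if $r=\sum_{i>k}\omega_i$ and $(\omega_1,\dots,\omega_k)=(1-r)\theta$ with $\theta\in\Delta_k$, then*
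$$
\Big|\sum_{i\le k}\theta_i\big(u_i(\omega')-u_i(\omega)\big)\Big|\le2rd+d^2.
$$

### 2.2. Problem formulation

Fix an integer $N\ge2$ and an accuracy $0\le\delta\le1/4$. Put $h=1/N$ and $\Omega_N=\Delta_n\cap h\mathbb Z^n$. A *representation* is a family of points $y_\omega\in X_0$ with

$$
|y_\omega-\hat x(\omega)|\le\delta,\qquad\omega\in\Omega_N.
$$

Algorithm 2 of Lou and Wang (2016) is designed to produce such a family. It visits $\Omega_N$ in lexicographic order, so the position of an agreement in the list reveals its weight vector. Our results do not depend on how the points are computed. We make two assumptions about the observers.

- *A coalition, numbered $1,\dots,k$, pools its own value functions and constraint sets. It also knows $X_0$, $N$, $\delta$ and the representation. The case $k=1$ is a negotiator acting alone.*
- *The coalition follows the protocol and uses none of the intermediate messages.*

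Adding a constant to $f_j$ changes no agreement. We therefore measure the error of estimates $\hat u_j$, $j>k$, by

$$
\max_{j>k}\ \max_{\omega,\omega'\in\Omega_N}\big|(\hat u_j-u_j)(\omega)-(\hat u_j-u_j)(\omega')\big|.
$$

Let $E_k(N,\delta)$ be the infimum, over all estimators, of the worst error over all normalized problems with $n$ parties and $m$ issues and all their representations. We address two questions.

- What is the order of $E_k(N,\delta)$?
- What remains identifiable if the weights attached to the agreements are secret?

## 3. Reconstruction from a public grid

We first consider exact knowledge of $\hat x$, and then a finite representation.

### 3.1. An exact formula

**Proposition 3.1.** *For every $\omega\in\mathbb R^n_+\setminus\{0\}$,*

$$
V(\omega)-\langle\omega,u(e_1)\rangle=-\int_0^\infty\big(u_1(\omega+se_1)-u_1(e_1)\big)\,ds. \tag{1}
$$

*Consequently, $u_1$ determines $u_j-u_j(e_1)$ for every $j$.*

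*Proof.* By Lemma 2.1(ii) and $V(te_1)=tu_1(e_1)$,
$$
V(\omega)+\int_0^t\big(u_1(\omega+se_1)-u_1(e_1)\big)ds=V(\omega+te_1)-V(te_1)=\int_0^1\langle u(e_1+s\omega/t),\omega\rangle\,ds.
$$
Let $t\to\infty$ to obtain (1). The $j$-th partial derivative of the left side of (1) is $u_j(\omega)-u_j(e_1)$. □

### 3.2. Reconstruction algorithms and their optimality

Formula (1) involves an infinite integral followed by a differentiation, and both amplify errors. We instead double the total weight repeatedly by increasing $\omega_1$. At each stage we use $\partial_1u_j=\partial_ju_1$, in integrated form, with a difference step suited to that stage.

Put $\eta=h+\sqrt\delta\le1$. For $\lambda\in\mathbb R^n_+\setminus\{0\}$, let $[\lambda]\in\Omega_N$ be a nearest grid point to $\lambda/\|\lambda\|$ in the $\ell_1$ norm, with ties broken by a fixed order. Its distance is at most $nh$.

> **Algorithm 1** Reconstruction by negotiator 1.
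>
> **Input:** $f_1$; the representation; a party $j\ge2$; a weight $\omega\in\Delta_n$.
> **Output:** An estimate of $u_j(\omega)-u_j(e_1)$.
>
> 1. Let $J\ge0$ be the least integer with $2^{-J}\le\eta$, and put $q(\lambda)=f_1(y_{[\lambda]})$.
> 2. For $\ell=0,\dots,J-1$, set $\omega^\ell=\omega+(2^\ell-1)e_1$ and $\tau_\ell=(2^\ell h+4^\ell\delta)^{1/2}$, and compute
> $$I_\ell=\frac1{\tau_\ell}\int_0^{2^\ell}\big(q(\omega^\ell+se_1+\tau_\ell e_j)-q(\omega^\ell+se_1)\big)\,ds.$$
> 3. Return $-\sum_{\ell<J}I_\ell$.

A coalition of $n-1$ can avoid differentiation. Given $\omega\in\Delta_n$, choose $\theta\in\Delta_{n-1}$ so that $\omega$ lies on the segment $\omega(s)=((1-s)\theta,s)$, $0\le s\le1$. Put $\hat g(s)=\sum_{i<n}\theta_if_i(y_{[\omega(s)]})$ and $t=\max\{\omega_n,\eta\}$. The coalition estimates $u_n(\omega)-u_n(e_n)$ by

$$
-\frac{1-t}{t}\,\hat g(t)+\int_t^1\frac{\hat g(s)}{s^2}\,ds. \tag{2}
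$$

The following theorem shows that these two estimators are optimal. Its proof is in Appendices B and C.

**Theorem 3.1.** *For $N\ge2$ and $0\le\delta\le1/4$, define*

$$
\mathcal R_k(N,\delta)=
\begin{cases}
N^{-1/2}+\sqrt\delta\,\log(1/\delta),&1\le k\le n-2,\\[3pt]
N^{-1}\log N+\sqrt\delta,&k=n-1,
\end{cases}
$$

*where the terms in $\delta$ are zero at $\delta=0$. There are constants $c,C>0$ depending only on $n$ such that the following hold.*

*(i) For every $m$, $E_k(N,\delta)\le C\,\mathcal R_k(N,\delta)$. This is achieved by Algorithm 1 if $k\le n-2$ and by (2) if $k=n-1$, uniformly over $\omega\in\Delta_n$.*

*(ii) If $m\ge n+3$, then $E_k(N,\delta)\ge c\,\mathcal R_k(N,\delta)$.*

The lower bounds use only quadratic value functions and polyhedral feasible sets. The terms in $N$ persist even if all constraint sets are public. The terms in $\delta$ use the privacy of the outsiders' constraint sets.

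Refining the representation thus improves the reconstruction as well. If $h,\delta\le\varepsilon\le1/4$, the representation covers $\mathcal X_E$ within $(n+1)\varepsilon$ by Lemma 2.1(i). Every negotiator can then compute the others' values on $\mathcal X_E$, up to additive constants, within $O(\sqrt\varepsilon\log(1/\varepsilon))$.

## 4. Reconstruction with secret weights

Call a problem *regular* if

- each $f_i$ is $C^\infty$ near $X_0$;
- $\mathcal X_E$ lies in the interior of $X$; and
- at each point of $\mathcal X_E$, the gradients $\nabla f_1,\dots,\nabla f_n$ span a space of dimension $n-1$.

The last condition is the usual rank condition, under which $\hat x$ embeds the simplex (Hamada, Hayano, Ichiki, Kabata, & Teramoto, 2020).

### 4.1. A shuffled grid

Suppose the mediator releases the points $y_\omega$ in a secret order. A *labelling* assigns the released points bijectively to $\Omega_N$. It therefore has the form $g=y\circ\pi$ for some permutation $\pi$ of $\Omega_N$. For a map $g$ on $\Omega_N$, define

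$$
\begin{aligned}
{}[g]_1&=\max|g(\lambda+he_i)-g(\lambda+he_j)|,\\
[g]_2&=\max|g(\lambda+he_i+he_k)-g(\lambda+he_j+he_k)-g(\lambda+he_i+he_l)+g(\lambda+he_j+he_l)|.
\end{aligned}
$$

The maxima range over all indices and all $\lambda\in h\mathbb Z^n_+$ for which the arguments lie in $\Omega_N$. The *roughness* of $g$ is $\max\{[g]_1/h,\ [g]_2/(h^2+\delta)\}$. Computing it requires no value function.

**Theorem 4.1.** *For each regular problem there are $N_0$ and $c_0>0$ with the following property. If $N\ge N_0$ and $\delta\le c_0/N$, every labelling of least roughness is the true labelling composed with a permutation of the $n$ coordinates. Moreover, among the points assigned to the $n$ vertices, $f_1$ is smallest at $y_{e_1}$ and only there.*

The proof is in Appendix D. Negotiator 1 can thus restore the labels, find her own coordinate and apply Theorem 3.1(i). She lacks only the names belonging to the reconstructed functions. We make no claim that the labelling can be found efficiently.

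### 4.2. Independent random weights

Now let the mediator draw secret weights independently from a public probability density $\rho$ on $\Delta_n$. We assume that $\rho$ is smooth and positive in the relative interior, as the uniform density is. The mediator releases the exact agreements, which still fill the frontier as the number of draws grows. An unlimited number of draws reveals precisely their law $\mu=\hat x_\#\rho$.

**Theorem 4.2.**

*(i) Suppose two problems on $X_0$ have the same $f_1,\dots,f_{n-1}$ and the same law $\mu$. Then they have the same map $\hat x$, and their $n$-th value functions differ by a constant on $\mathcal X_E$.*

*(ii) Let $n\ge3$ and let the problem be regular. For small $|t|$ there are smooth strongly convex functions $f_2^t,\dots,f_n^t$, tending to $f_2,\dots,f_n$ in $C^2(X_0)$ as $t\to0$, with the following properties. The problem $(f_1,f_2^t,\dots,f_n^t)$, with the same constraint sets, has the same frontier and the same law $\mu$. For $t\ne0$ and every $j\ge2$, the difference $f_j^t-f_j$ is nonconstant on $\mathcal X_E$.*

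*(iii) Let $\rho$ be uniform and $1\le k\le n-2$. There are two problems with $n-k+1$ issues that have the same constraint sets, the same $f_1,\dots,f_k$ and the same law $\mu$, but whose $j$-th value functions differ by a nonconstant function on $\mathcal X_E$ for every $j>k$.*

The proof is in Appendix E. Part (ii) gives a lone negotiator an uncertainty that no number of agreements removes. It is a statement about identification from the output. It does not bound how much she learns, and it does not cover intermediate iterates.

## 5. Examples

**Example 5.1.** Negotiator 1 has $f_1(x)=\frac12|x|^2$ and observes that $\hat x(\omega)=\sum_{j\ge2}\omega_ja_j$ on $\Delta_n$ for some vectors $a_j$. The right side of (1) equals $-|\sum_{j\ge2}\omega_ja_j|^2/(2\|\omega\|)$. Differentiating gives
$$
f_j(x)=\tfrac12|x-a_j|^2+\text{constant},\qquad x\in\mathcal X_E.
$$
She reaches this conclusion without assuming that $f_j$ is quadratic, or even differentiable.

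**Example 5.2.** Strong convexity of the observer's function cannot be weakened to convexity. On $[0,1]^2$, with $\gamma>0$, let
$$
f_1=x_1^2,\qquad f_2=(x_1-1)^2+\gamma x_2^2,\qquad f_3=(x_1-1)^2+\gamma(x_2-1)^2.
$$
For $\omega\in\Delta_3\setminus\{e_1\}$ the agreement is $(\omega_2+\omega_3,\ \omega_3/(\omega_2+\omega_3))$. It does not depend on $\gamma$, so negotiator 1 cannot learn how much the second issue matters to the others.

## 6. Conclusion

For strongly convex Lipschitz value functions, a weighted sum representation on a public grid discloses all parties' frontier values, up to additive constants, to each party. We determined the optimal worst-case rates of this disclosure when $m\ge n+3$. Since only the output is used, encrypting the computation cannot prevent it. For regular problems, shuffling a fine and accurate grid hides only names, whereas secret random weights prevent exact identification by a lone negotiator when $n\ge3$.

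Two questions remain open. The first is whether the rates improve when there are few issues. The second is whether Theorem 4.2(ii) extends, for every regular problem, to coalitions of size $2\le k\le n-2$. For those sizes we have proved only the worst-case statement (iii).

## Appendix A. Proof of Lemma 2.1

Write $x,x',u,u'$ for the agreements and value vectors at $\omega,\omega'$. Strong convexity and optimality give
$$
\langle\omega,u'-u\rangle\ge\tfrac12\|\omega\||x'-x|^2,\qquad\langle\omega',u-u'\rangle\ge\tfrac12\|\omega'\||x'-x|^2.
$$
The sum of the left sides is $\langle\omega-\omega',u'-u\rangle\le\|\omega-\omega'\||x'-x|$. This proves (i).

Optimality also gives $\langle u',\omega'-\omega\rangle\le V(\omega')-V(\omega)\le\langle u,\omega'-\omega\rangle$. Since $u$ is continuous, (ii) follows.

On the simplex, $0\le\langle\omega,u'-u\rangle\le\langle\omega-\omega',u'-u\rangle\le d^2$. Let $G=\sum_{i\le k}\theta_i(u_i'-u_i)$. Every $|u_i'-u_i|$ is at most $d$, so $(1-r)|G|\le d^2+rd$ and $r|G|\le rd$. Adding these proves (iii). □

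## Appendix B. Proof of Theorem 3.1(i)

**Algorithm 1.** Fix $\ell<J$ and write $\tau=\tau_\ell$. Since $2^\ell h+2^\ell\sqrt\delta<1$, we have $\tau<1$. Apply Lemma 2.1(ii) around the rectangle with corner $\omega^\ell$ and sides $2^\ell e_1$ and $\tau e_j$. With $\omega^{\ell+1}=\omega^\ell+2^\ell e_1$, this gives

$$
\int_0^\tau\big(u_j(\omega^{\ell+1}+te_j)-u_j(\omega^\ell+te_j)\big)dt
=\int_0^{2^\ell}\big(u_1(\omega^\ell+se_1+\tau e_j)-u_1(\omega^\ell+se_1)\big)ds. \tag{3}
$$

All points of the rectangle have $\ell_1$ norm at least $2^\ell$. By Lemma 2.1(i), the left side of (3) differs from $\tau(u_j(\omega^{\ell+1})-u_j(\omega^\ell))$ by at most $2^{-\ell}\tau^2$.

At each point $\lambda$ of the rectangle, $1-\lambda_1/\|\lambda\|\le2^{1-\ell}$. Lemma 2.1(iii) with $k=1$, together with $h\le2^{-\ell}$, yields
$$
|q(\lambda)-u_1(\lambda)|\le\delta+4n2^{-\ell}h+n^2h^2\le3n^2(2^{-\ell}h+\delta)=3n^24^{-\ell}\tau^2.
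$$
Thus the right side of (3) differs from $\tau I_\ell$ by at most $6n^22^{-\ell}\tau^2$. Dividing by $\tau$,
$$
\big|I_\ell-\big(u_j(\omega^{\ell+1})-u_j(\omega^\ell)\big)\big|\le7n^22^{-\ell}\tau\le7n^2\big(2^{-\ell/2}\sqrt h+\sqrt\delta\big).
$$

Finally, $\|2^{-J}\omega^J-e_1\|\le2\eta$, so $|u_j(\omega^J)-u_j(e_1)|\le2\eta$. Summing over $\ell$ bounds the error by
$$
7n^2(4\sqrt h+J\sqrt\delta)+2\eta.
$$
For $\delta>0$ we have $J\le1+\frac12\log_2(1/\delta)$, which gives the required bound.

**Estimator (2).** Put $g(s)=\sum_{i<n}\theta_iu_i(\omega(s))$ and $w(s)=u_n(\omega(s))$. Both functions are $2$-Lipschitz. The first assertion of Lemma 2.1(iii) gives $(1-s)g'(s)+sw'(s)=0$ almost everywhere. Integration by parts then gives, for $t>0$,
$$
w(t)-w(1)=\int_t^1\frac{1-s}{s}\,g'(s)\,ds=-\frac{1-t}{t}\,g(t)+\int_t^1\frac{g(s)}{s^2}\,ds.
$$
The second assertion gives
$$
|\hat g(s)-g(s)|\le\delta+2nhs+n^2h^2\le n^2(hs+\eta^2).
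$$
Since $t\ge\eta$ and $|w(t)-w(\omega_n)|\le2\eta$, the error of (2) is at most
$$
n^2\big(h+2\eta+h\log(1/\eta)\big)+2\eta\le C(h\log N+\sqrt\delta).\qquad\square
$$

## Appendix C. Proof of Theorem 3.1(ii)

Let $T=\{n\}$ if $k=n-1$, and $T=\{n-1,n\}$ otherwise. Let $S$ be the complement of $T$, so that $S$ contains the coalition. For $D\in\mathbb R^n$, write $D_T$ for the vector of its coordinates in $T$. Write $D^S$ for $D$ with those coordinates replaced by zero.

We first turn a perturbation $D$ of the value vector into two problems that the coalition cannot distinguish.

**Lemma C.1.** *Let $m\ge n+3$. Suppose $D:\Delta_n\to\mathbb R^n$ satisfies $D(e_1)=0$ and*

$$
|D(\omega')-D(\omega)|\le|\omega'-\omega|,\qquad|\langle\omega,D(\omega')-D(\omega)\rangle|\le\tfrac12|\omega'-\omega|^2 \tag{4}
$$

*for all $\omega,\omega'\in\Delta_n$. If $2|D^S|\le\delta$ on $\Omega_N$, then $E_k(N,\delta)\ge c\max_{j\in T}|D_j(e_n)|$, where $c>0$ depends only on $n$.*

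*Proof.* Let $b_i(\omega)=|\omega-e_i|^2$, the quadratic scoring rule. It satisfies $\langle\omega,b(\omega')-b(\omega)\rangle=|\omega'-\omega|^2$. Put $R=6\sqrt n$. For $\epsilon\in\{0,1\}$ define
$$
z^\epsilon_\omega=\big(b(\omega)+\epsilon D^S(\omega),\ D_T(\omega)\big),\qquad x^\epsilon_\omega=\Big(z^\epsilon_\omega,\ \sqrt{R^2-|z^\epsilon_\omega|^2}\Big),
$$
padding with zeros to reach dimension $m$. We have $|z^\epsilon_\omega|\le R/2$, and the lift from $z$ to $x$ is $2$-Lipschitz on that ball. Hence
$$
|x^\epsilon_{\omega'}-x^\epsilon_\omega|\le8\sqrt n\,|\omega'-\omega|,\qquad|x^1_\omega-x^0_\omega|\le2|D^S(\omega)|.
$$

Write $x=(p,w,\dots)$ with $p\in\mathbb R^n$ and $w\in\mathbb R^T$. With $\sigma=1/(64n)$, set
$$
f_i^\epsilon(x)=p_i+\tfrac\sigma2|x|^2\quad(i\in S),\qquad f_i^\epsilon(x)=p_i+\epsilon w_i+\tfrac\sigma2|x|^2\quad(i\in T).
$$
Let $X_0$ and the sets $X_i$, $i\in S$, be the ball of radius $R$ about the origin. For $i\in T$, let $X_i$ be the convex hull of $\{x^\epsilon_\omega:\omega\in\Omega_N\}$.

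All the points $x^\epsilon_\omega$ lie on one sphere. Therefore, for $\omega,\omega'\in\Omega_N$,
$$
\Big\langle\sum_i\omega_i\nabla f_i^\epsilon(x^\epsilon_\omega),\,x^\epsilon_{\omega'}-x^\epsilon_\omega\Big\rangle
=|\omega'-\omega|^2+\epsilon\langle\omega,D(\omega')-D(\omega)\rangle-\tfrac\sigma2|x^\epsilon_{\omega'}-x^\epsilon_\omega|^2\ge0.
$$
Thus $x^\epsilon_\omega$ is the weighted sum minimizer in problem $\epsilon$. Its value for party $i$ is $b_i(\omega)+\epsilon D_i(\omega)+\sigma R^2/2$.

The family $y_\omega=x^0_\omega$ represents both problems with accuracy $\delta$, and the coalition's own data are identical in the two. The differences $u_j(e_n)-u_j(e_1)$ in the two problems differ by $D_j(e_n)$. Any estimator therefore has error at least $|D_j(e_n)|/2$ in one of them.

We may take $L=2+\sigma R$. Normalization then shrinks distances and multiplies values by a constant depending only on $n$. □

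We now construct $D$. Put $r=\sum_{i\in T}\omega_i$. If $|T|=2$ and $r>0$, put $\theta=\omega_{n-1}/r$. If $|T|=1$, put $\theta=0$. Let $a(r,\theta)$ be smooth on $[0,1]^2$, independent of $\theta$ when $|T|=1$, and suppose that

$$
|a|,\ |ra_r|,\ |a_\theta|,\ |a_{\theta\theta}|\le4. \tag{5}
$$

Set $A(r,\theta)=\int_0^ra(s,\theta)\,ds$ and $B=A+r(1-r)a$. Define $D=0$ where $r=0$, and elsewhere
$$
D_i=-r^2a\quad(i\in S),\qquad D_n=B-\theta A_\theta,\qquad D_{n-1}=B+(1-\theta)A_\theta\quad(\text{if }|T|=2).
$$

Direct differentiation gives $B_r=(1-r)(2a+ra_r)$ and, when $|T|=2$,
$$
\partial_\theta D_n=r(1-r)a_\theta-\theta A_{\theta\theta},\qquad\partial_\theta D_{n-1}=r(1-r)a_\theta+(1-\theta)A_{\theta\theta}.
$$
It follows that $\langle\omega,\partial_rD\rangle=\langle\omega,\partial_\theta D\rangle=0$. By (5), we also have $|\partial_rD|\le C$, $|\partial_\theta D|\le Cr$ and $|D|\le Cr$. Since $|\nabla r|$ and $r|\nabla\theta|$ are bounded, $D$ has a Lipschitz constant $K$ depending only on $n$.

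Along the segment $\omega_t$ from $\omega$ to $\omega'$ we have $\langle\omega_t,\frac d{dt}D(\omega_t)\rangle=0$ for $0<t<1$. Hence
$$
|\langle\omega,D(\omega')-D(\omega)\rangle|=\Big|\int_0^1\Big\langle\omega-\omega_t,\tfrac d{dt}D(\omega_t)\Big\rangle dt\Big|\le\tfrac K2|\omega'-\omega|^2.
$$
Consequently, a fixed small multiple of $D$ satisfies Lemma C.1 whenever $r^2|a|\le\delta$ for all $r\in h\mathbb Z\cap[0,1]$.

The following four choices satisfy this condition and (5). The second and fourth are used only when $\delta>0$. The last column is $D_n(e_n)=A(1,0)$ in the first two rows, and $D_{n-1}(e_n)=A(1,0)+A_\theta(1,0)$ in the last two.

| Coalition | $a(r,\theta)$ | Value at $e_n$ |
|---|---|---|
| $k=n-1$ | $\dfrac h{r+h}\sin^2\dfrac{\pi r}h$ | $\ge\dfrac h2\displaystyle\sum_{l=1}^N\frac1{l+1}\ge\dfrac h4\log N$ |
| $k=n-1$ | $\dfrac\delta{r^2+\delta}$ | $\sqrt\delta\arctan\dfrac1{\sqrt\delta}\ge\sqrt\delta$ |
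| $k\le n-2$ | $h\sin^2\dfrac{\pi r}h\,\sin\dfrac\theta{\sqrt h}$ | $\dfrac{\sqrt h}2$ |
| $k\le n-2$ | $\dfrac\delta{r^2+\delta}\sin\dfrac{r\theta}{\sqrt\delta}$ | $\dfrac{\sqrt\delta}2\log\Big(1+\dfrac1\delta\Big)$ |

For each $k$, the larger of the two applicable bounds is at least a constant times $\mathcal R_k(N,\delta)$. In the first and third rows $D^S$ vanishes on the grid, so the two problems also have identical constraint sets. □

## Appendix D. Proof of Theorem 4.1

We first record some consequences of regularity. Let $H$ be the affine hull of $\Delta_n$, with direction space $H_0$. Apply the implicit function theorem to $\sum_i\omega_i\nabla f_i(x)=0$. It shows that $\hat x$ extends smoothly to a neighbourhood of $\Delta_n$, with
$$
D\hat x=-P^{-1}G,\qquad\nabla^2V=-G^\top P^{-1}G.
$$
Here $G=(\nabla f_1,\dots,\nabla f_n)$ and $P=\sum_i\omega_i\nabla^2f_i$ are evaluated at $\hat x(\omega)$.

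The kernel of $G$ is $\mathbb R\omega$. Hence $\hat x$ is an injective immersion of $\Delta_n$, and $\nabla^2V$ is negative definite on $H_0$. A tubular neighbourhood and a cutoff give a smooth map $\Pi:\mathbb R^m\to H$ with bounded derivatives such that

$$
\Pi(\hat x(\omega))=\omega\quad\text{for all }\omega\in H\text{ near }\Delta_n. \tag{6}
$$

In the rest of this proof, constants may depend on the problem. Assume $\delta\le h$. The true labelling has $[y]_1\le4h$ and $[y]_2\le Ch^2+4\delta$. A least rough labelling $g=y\circ\pi$ therefore satisfies $[g]_1\le Ch$ and $[g]_2\le C(h^2+\delta)$.

By (6), $|\pi-\Pi\circ g|\le C\delta$. Taylor's formula for $\Pi$ then gives
$$
[\pi]_2\le C\big([g]_2+[g]_1^2+\delta\big)\le C'(h^2+\delta).
$$
This is less than $h$ when $N$ is large and $N\delta$ is small. Every second difference of $\pi$ belongs to $h\mathbb Z^n$, so every one of them vanishes.

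The points of $h\mathbb Z^n_+$ with a given coordinate sum are connected by steps $h(e_k-e_l)$. Hence each first difference $\pi(\lambda+he_i)-\pi(\lambda+he_j)$ is independent of $\lambda$, and $\pi$ is affine. An affine map that permutes $\Omega_N$ maps $\Delta_n$ onto itself. It therefore permutes the vertices, and so permutes the coordinates.

Finally, for $i\ge2$, strong convexity gives
$$
f_1(y_{e_i})-f_1(y_{e_1})\ge\tfrac12|\hat x(e_i)-\hat x(e_1)|^2-2\delta.
$$
This is positive for small $\delta$, because $\hat x$ is injective. □

## Appendix E. Proof of Theorem 4.2

**Part (i).** We use the following uniqueness theorem of McCann (1995). If the gradients of two convex functions push an absolutely continuous probability measure on $\mathbb R^d$ forward to the same measure, then they agree almost everywhere with respect to it.

Put $z_i=\omega_i/\omega_n$ for $i<n$, and $v(z)=\min_X(\sum_{i<n}z_if_i+f_n)$. This function is finite and concave on $\mathbb R^{n-1}$. On the open positive orthant,
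$$
\nabla v=(u_1,\dots,u_{n-1}),\qquad u_n=v-\langle z,\nabla v\rangle.
$$
The variable $z$ has a positive density on that orthant. The law of $\nabla v(z)$ is the image of $\mu$ under $(f_1,\dots,f_{n-1})$, so it is the same in both problems.

McCann's theorem, applied to $-v$, and continuity show that the two gradients coincide. The functions $v$, and hence the functions $u_n$, differ by a constant.

Both frontiers equal the support of $\mu$. The two agreements for a given $\omega$ are thus Pareto optimal in the first problem and have equal values of $f_1,\dots,f_{n-1}$. They must also have equal values of its $f_n$. Uniqueness of the weighted sum minimizer shows that they coincide. This proves (i).

**Part (ii).** We rearrange the weights without changing their law, and then construct value functions that realize the rearrangement. We use the notation of Appendix D.

*Step 1: Rearranging the weights.* Let $\xi$ be a smooth vector field on $H$, compactly supported in the relative interior of $\Delta_n$, with $\operatorname{div}(\rho\xi)=0$. Its flow $s_t$ preserves $\rho$. Thus $x^t=\hat x\circ s_t$ has law $\mu$ and $x^t(\Delta_n)=\mathcal X_E$.

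Extend the functions $u_i\circ s_t-u_i$ by zero to all of $H$, and then homogeneously of degree zero to $\{\sum_i\omega_i>0\}$. Define
$$
W_t(\omega)=-\int_0^\infty(u_1\circ s_t-u_1)(\omega+\tau e_1)\,d\tau,\qquad c_i^t=\partial_iW_t-(u_i\circ s_t-u_i).
$$
The integrand vanishes for large $\tau$, locally uniformly in $\omega$. Hence $W_t$ is smooth in $(t,\omega)$ and homogeneous of degree one in $\omega$. Moreover, $c_1^t=0$, and every $c_i^t$ vanishes near $e_1$ and at $t=0$.

*Step 2: Constructing the value functions.* Put $\Pi_t=s_{-t}\circ\Pi$ and $g_i^t=f_i+c_i^t\circ\Pi_t$. By (6),
$$
g_i^t\circ x^t=\partial_i(V+W_t).
$$
Let $r^t(\omega)=\sum_i\omega_i\nabla g_i^t(x^t(\omega))$. Euler's identity $\nabla^2(V+W_t)\,\omega=0$ shows that $r^t(\omega)$ is orthogonal to the range of $Dx^t(\omega)$. Also, $r^t$ vanishes near $e_1$ and at $t=0$. Therefore $r^t/(1-\omega_1)$ is smooth on a small neighbourhood of $\Delta_n$ in $H$.

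Choose a smooth cutoff $\chi$ equal to one near $\mathcal X_E$, with sufficiently small support. Put $f_1^t=f_1$, and for $j\ge2$ define
$$
f_j^t(x)=g_j^t(x)-\chi(x)\,\frac{\langle r^t(\omega),\,x-x^t(\omega)\rangle}{1-\omega_1},\qquad\omega=\Pi_t(x).
$$
These functions are smooth in $(t,x)$ and equal $f_j$ at $t=0$. They are therefore within $O(|t|)$ of $f_j$ in $C^2(X_0)$, and are strongly convex for small $|t|$.

At $x=x^t(\omega)$ the subtracted term vanishes. By the orthogonality above, its gradient there is $r^t(\omega)/(1-\omega_1)$. Since $\sum_{j\ge2}\omega_j=1-\omega_1$, we obtain
$$
\sum_i\omega_i\nabla f_i^t(x^t(\omega))=0.
$$
Thus $x^t$ is the solution map of the new problem, which has the required frontier and law. In addition,

$$
(f_j^t-f_j)\circ x^t=c_j^t. \tag{7}
$$

*Step 3: Changing every other party's values.* Fix a relative interior point $\omega^0$. Put $a_i=e_i-\omega^0\in H_0$ and $M=\nabla^2V(\omega^0)$. Since $n\ge3$, the vectors $a_1$ and $a_j$ are linearly independent for each $j\ge2$. A generic skew-symmetric bilinear form $\beta$ on $H_0$ therefore has $\beta(a_j,a_1)\ne0$ for all $j\ge2$.

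Define $Q:H_0\to H_0$ by $\langle Qa,Ma'\rangle=\beta(a,a')$. This map is skew-adjoint for a definite form, so its trace is zero.

We can choose $\xi$ with $\xi(\omega^0)=0$ and $D\xi(\omega^0)=Q$. Indeed, take orthonormal coordinates $z$ on $H$ centred at $\omega^0$, and a cutoff $\psi$ of small support equal to one near $z=0$. Set
$$
(\rho\xi)_p=\frac{\rho(\omega^0)}{n-1}\sum_{l=1}^{n-1}\frac{\partial}{\partial z_l}\Big(\psi\,\big((Qz)_pz_l-(Qz)_lz_p\big)\Big).
$$
The field $\rho\xi$ is divergence free by antisymmetry, and it equals $\rho(\omega^0)Qz$ near $z=0$.

Extend $\xi$ homogeneously of degree one. Since $\partial_1W_t=u_1\circ s_t-u_1$,
$$
\frac{\partial}{\partial t}\Big|_{t=0}\partial_1c_j^t=\partial_j\langle\xi,\nabla u_1\rangle-\partial_1\langle\xi,\nabla u_j\rangle.
$$
At $\omega^0$ we have $\xi=0$, $\partial_i\xi=Qa_i$ and $\nabla u_i=Ma_i$. The right side therefore equals $2\beta(a_j,a_1)\ne0$ there. For small $t\ne0$, each $c_j^t$ with $j\ge2$ is thus nonconstant on $\Delta_n$. By (7), this proves (ii).

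**Part (iii).** Take $n'=n-k+1\ge3$ parties with value functions $\frac12|x-e_i|^2$ on a large ball in $\mathbb R^{n'}$. After normalization, this problem is regular. Apply (ii) with the density on $\Delta_{n'}$ proportional to $\omega_1^{k-1}$.

In the original problem and in one perturbed problem, replace the first party by $k$ identical parties. The agreement then depends on the weights only through
$$
(\omega_1+\dots+\omega_k,\ \omega_{k+1},\dots,\omega_n).
$$
Under the uniform law on $\Delta_n$, this vector has the density just chosen. The two resulting problems have the stated properties. □

## References

Chernozhukov, V., Galichon, A., Henry, M., & Pass, B. (2021). Identification of hedonic equilibrium and nonseparable simultaneous equations. *Journal of Political Economy, 129*, 842–870.

Dong, C., & Zeng, B. (2018). Inferring parameters through inverse multiobjective optimization. arXiv:1808.00935.

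Fosgerau, M., & Ranjan, A. (2017). A note on identification in discrete choice models with partial observability. MPRA Paper No. 76800.

Gebken, B., & Peitz, S. (2021). Inverse multiobjective optimization: Inferring decision criteria from data. *Journal of Global Optimization, 80*, 3–29.

Goldreich, O. (2004). *Foundations of cryptography, Volume 2: Basic applications*. Cambridge University Press.

Hall, P., & Yatchew, A. (2007). Nonparametric estimation when data on derivatives are available. *The Annals of Statistics, 35*, 300–323.

Hamada, N., Hayano, K., Ichiki, S., Kabata, Y., & Teramoto, H. (2020). Topology of Pareto sets of strongly convex problems. *SIAM Journal on Optimization, 30*, 2659–2686.

Heiskanen, P. (1999). Decentralized method for computing Pareto solutions in multiparty negotiations. *European Journal of Operational Research, 117*, 578–590.

Lou, Y., & Wang, S. (2016). Approximate representation of the Pareto frontier in multiparty negotiations: Decentralized methods and privacy preservation. *European Journal of Operational Research, 254*, 968–976.

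Lou, Y., Yu, L., Wang, S., & Yi, P. (2018). Privacy preservation in distributed subgradient optimization algorithms. *IEEE Transactions on Cybernetics, 48*, 2154–2165.

McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Mathematical Journal, 80*, 309–323.

Milgrom, P., & Segal, I. (2002). Envelope theorems for arbitrary choice sets. *Econometrica, 70*, 583–601.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association, 66*, 783–801.

Sehgal, S. K., & Pal, A. K. (2005). Privacy preserving decentralized method for computing a Pareto-optimal solution. *Lecture Notes in Computer Science, 3741*, 578–583.
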